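\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Anc}{Anc}

\begin{document}

\title{Minimizing Polarization and Disagreement on Many Topics,\\ and a Counterexample to the Stress-Free Borsuk Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One social network carries discussions on many topics. Musco, Musco and Tsourakakis asked which network of a given total weight minimizes polarization plus disagreement in the Friedkin--Johnsen model. We study the exact minimizers when $k$ topics evolve separately on the same undirected network:

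\begin{quotation}
\noindent What does an optimal network look like, and into how many {\em camps} must the agents be divided so that all of its links run between different camps?
\end{quotation}

\noindent A network is optimal exactly when each of its links is a diameter of the set of expressed opinions in $\R^k$, and these opinions are then the projections of the innate ones onto a body of constant width. For $k\le 3$ it follows that the networks which are optimal for some non-constant opinions are precisely the $(k+1)$-colorable ones. For every $k$, some optimal network on $n$ agents has at most $k(n-1)$ links and $2k$ camps.

Our main result is that $k+1$ camps do not suffice, and neither do $k+o(k)$. For every sufficiently large $k$ there is an open set of innate opinions on which the optimal network is unique and needs at least $1.0005\,k$ camps. To prove this we construct stress-free diameter graphs in $\R^k$ with chromatic number at least $1.0005\,k$. This disproves Kalai's conjecture that Borsuk's bound of $k+1$ holds for stress-free configurations. The construction combines Kochen--Specker gadgets with a tree of Frankl--Wilson graphs.
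\end{abstract}

\section{Introduction}
\label{sec:intro}

A platform that recommends links decides whose opinions each user will hear. Musco, Musco and Tsourakakis \cite{mmt} turned this into an optimization problem. Agents hold innate opinions on a topic, their expressed opinions follow the Friedkin--Johnsen dynamics \cite{fj}, and a designer distributes a fixed total edge weight so as to minimize polarization plus disagreement. They proved that the problem is convex and has sparse near-optimal solutions. Their guiding question, however, concerned the {\em structure} of the optimum. They looked for two blocks of agents in their numerical solutions and did not find them.

A link is not restricted to one topic. Two users who are opponents on taxes may be allies on immigration, and the same network has to serve both debates. We therefore take up the structural question with $k$ topics, so that an opinion is a point of $\R^k$ and the objective is summed over topics.

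\spara{$\bullet$ The Shape of an Optimal Network.} Our first problem is the one of \cite{mmt}, with vector opinions.

\begin{tcolorbox}
\begin{problem}
\label{prob1}
Agents $1,\dots,n$ have innate opinions in $\R^k$, not all equal. Describe the networks of total weight $m$ that minimize polarization plus disagreement.
\end{problem}
\end{tcolorbox}

\noindent The answer is geometric (Theorem~\ref{thm:structure}). All optimal networks produce the same expressed opinions. These arise by moving every innate opinion to the nearest point of one convex body of constant width. Links join only pairs whose expressed opinions are at the maximum distance. Conversely, every weighted graph of diameters is optimal for some innate opinions.

\spara{$\bullet$ The Number of Camps.} A division of a network into {\em camps} is a partition of the agents with no link inside a part, that is, a proper coloring.

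\begin{tcolorbox}
\begin{problem}
\label{prob2}
Find the least number $c(k)$ such that every instance with $k$ topics has an optimal network with at most $c(k)$ camps.
\end{problem}
\end{tcolorbox}

\noindent We show that $c(k)=k+1$ for $k\le3$, and that $k+1\le c(k)\le 2k$ for all $k$, whatever the number of agents (Theorem~\ref{thm:upper}). In particular, every exact optimum for one topic is bipartite. These facts suggest that each new topic requires one new camp. Our main result (Theorem~\ref{thm:network}) shows otherwise:
\[
1.0005\,k\ \le\ c(k)\ \le\ 2k\qquad\text{for all sufficiently large }k.
\]
The lower bound holds on an open set of innate opinions, so it survives small perturbations of the data.

\spara{$\bullet$ The Stress-Free Borsuk Conjecture.} Borsuk \cite{borsuk} asked whether every bounded set of positive diameter in $\R^k$ splits into $k+1$ parts of smaller diameter. For a finite set, this asks whether its graph of diameters is $(k+1)$-colorable. Kahn and Kalai \cite{kk} found counterexamples. They do not settle Problem~\ref{prob2}, because their diameters satisfy many linear dependencies, called {\em stresses}. A designer can use a stress to delete a link at no cost.

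Kalai \cite{kalai} proposed that Borsuk's bound fails only because of such coincidences.

\begin{conjecture}[Kalai]
Every stress-free diameter graph in $\R^k$ is $(k+1)$-colorable.
\end{conjecture}

\noindent A stress-free diameter graph is the unique optimal network for suitable opinions, so $c(k)=k+1$ would imply the conjecture. We disprove it (Theorem~\ref{thm:main}): for all large $k$, some stress-free diameter graph in $\R^k$ has chromatic number at least $1.0005\,k$. Stress-free graphs are $2k$-colorable, so a linear excess over $k+1$ is the largest possible order. We have not optimized the constant, and the dimensions in which our proof applies are enormous.

The idea is as follows. For unit vectors with nonnegative inner products, the orthogonal pairs are the diameters. Kochen--Specker gadgets give stress-free orthogonality graphs that need slightly more colors than dimensions, but some of their inner products are negative. Kahn and Kalai remove negative signs by tensor squaring, which would cost us far too many dimensions. We instead replace large cliques by trees of Frankl--Wilson graphs. These trees force as many colors as the cliques did, and their signs can be corrected with only a tiny fraction of additional dimensions.

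\spara{Roadmap.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} describes the optimal networks and reduces the lower bound to geometry. Section~\ref{sec:construction} constructs the counterexample, and Section~\ref{sec:concl} lists open questions.

\spara{Notation.} A {\em network} is a vector $w$ of nonnegative weights on the pairs of $[n]$, and its {\em links} are the pairs of positive weight. For any real weights $\omega$ on pairs, $L_\omega$ is the corresponding Laplacian. A {\em configuration} is a matrix $Z\in\R^{n\times k}$, whose rows $z_i$ are points that may coincide. If its diameter $\Delta=\max_{i,j}\|z_i-z_j\|$ is positive, its {\em diameter graph} consists of all pairs at distance $\Delta$. A {\em stress} of a graph $G$ at $Z$ is a real weighting $\omega$ of the edges of $G$ with $L_\omega Z=0$, that is,
\[
\sum_{j:\,ij\in E(G)}\omega_{ij}(z_i-z_j)=0\qquad\text{for every }i.
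\]
The graph is {\em stress-free} at $Z$ if its only stress is zero. This property passes to subgraphs and, being a full-rank condition, to nearby configurations. We write $\chi$ for the chromatic number. Norms and inner products are Euclidean, and Frobenius for matrices.

\section{Related Work}
\label{sec:related}

We are not aware of an earlier study of Problem~\ref{prob2}, or of an earlier resolution of Kalai's conjecture.

\spara{Polarization and disagreement.} The objective, its convexity and its gradient come from \cite{mmt}, which also gives $(1+\epsilon)$-optimal networks with $O(n/\epsilon^2)$ links. Later work treats the addition of links to a given network \cite{zbz,rr,sszz}. Gaitonde, Kleinberg and Tardos \cite{gkt} show that the uniform complete graph is optimal against adversarial opinions. Friedkin--Johnsen dynamics with several topics appear in \cite{pptf}, and polarization with coupled topics is studied in \cite{coupled}. In our model the topics interact only through the choice of the network.

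\spara{Optimizing over graph topologies.} Optimality conditions for edge weights often describe a Euclidean embedding. Examples are the fastest mixing Markov process \cite{sbxd} and minimum total effective resistance \cite{gbs}. The criterion in Theorem~\ref{thm:structure} is of this kind, and follows quickly from the gradient formula of \cite{mmt}. The dimension count behind our sparse optimum is standard; Daitch, Kelner and Spielman \cite{dks} use it for graphs fitted to vector data.

\spara{Borsuk's problem.} Borsuk's bound holds for $k\le3$ \cite{borsuk,egg3}. For large $k$ there are finite sets that need $1.2^{\sqrt k}$ parts \cite{kk}, and the bound already fails in dimension $64$ \cite{jb}. Kalai's survey \cite{kalai} states the stress-free conjecture and notes that counting edges bounds the chromatic number by about $2k$.

\spara{Tools.} The gadget in Lemma~\ref{lem:base} is due to Kochen and Specker \cite{ks}. Lemma~\ref{lem:flat} combines the Frankl--Wilson theorem \cite{fw}, proved as in \cite{nilli}, with hypercontractivity \cite{od}. The map $\xi\mapsto\xi\xi^T$ is the device of \cite{kk}. Attaching a new copy of a graph to every possible choice of earlier vertices goes back to Zykov \cite{zykov}. For orthogonal representations and transversality, see \cite{lovasz}. Our contribution is a way of assembling these tools that corrects all signs without creating a stress.

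\section{Proposed Method}
\label{sec:method}

\subsection{Polarization and Disagreement on Several Topics}

Let $S\in\R^{n\times k}$ have the innate opinions $s_1,\dots,s_n$ as its rows. We always assume that they are not all equal. On a network $w$, the Friedkin--Johnsen equilibrium is $Z(w)=(I+L_w)^{-1}S$. Let $\mu$ be the mean of its rows $z_i$, which is also the mean of the $s_i$. Summing the index of \cite{mmt} over topics gives:

\begin{tcolorbox}
\vspace{-.5em}
\[
\mathcal I(w)=\sum_i\|z_i-\mu\|^2+\sum_{i<j}w_{ij}\|z_i-z_j\|^2\qquad\text{[Polarization-Disagreement index]}
\]
\end{tcolorbox}

\noindent A network is {\em optimal} if it minimizes $\mathcal I$ among networks of total weight $m>0$. Unlike \cite{mmt}, we allow disconnected networks. This does not change the infimum and ensures that it is attained. Translating all opinions, or scaling them by a positive factor, does not change the optimal networks. Thus opinions can always be placed inside $(0,1)^k$.

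The following facts are essentially those of \cite{mmt}.

\begin{proposition}
\label{prop:var}
Suppose that $\mu=0$, and let $F(w,Y)=2\ip SY-\|Y\|^2-\sum_{i<j}w_{ij}\|y_i-y_j\|^2$. Then $\mathcal I(w)=\max_YF(w,Y)$, the unique maximizer is $Z(w)$, and $\partial\mathcal I/\partial w_{ij}=-\|z_i-z_j\|^2$.
\end{proposition}

\begin{proof}
We have $\mathcal I(w)=\ip{Z}{(I+L_w)Z}=\ip{S}{(I+L_w)^{-1}S}$. This is the maximum of the strictly concave quadratic $F(w,Y)=2\ip SY-\ip{Y}{(I+L_w)Y}$, attained at $Y=Z$. Differentiating the inverse shows that the derivative of $\mathcal I$ in a direction $\omega$ is $-\ip{Z}{L_\omega Z}$.
\end{proof}

\subsection{Optimal Graph Topologies}

We use the classical fact that every set of diameter $\Delta$ in $\R^k$ lies in a convex body of constant width $\Delta$, and that such a body has diameter $\Delta$ \cite{eggbook}.

\begin{theorem}
\label{thm:structure}
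Fix the innate opinions $S$ and the budget $m$.
\begin{enumerate}
\item[(a)] A network $w$ of total weight $m$ is optimal if and only if all its links lie in the diameter graph of $Z(w)$.
\item[(b)] All optimal networks have the same equilibrium $Z$. They are exactly the nonnegative solutions of $L_wZ=S-Z$ that are supported on the diameter graph of $Z$.
\item[(c)] There is a convex body $K$ of constant width such that each $z_i$ is the point of $K$ nearest to $s_i$.
\end{enumerate}
Conversely, every network $w$ of total weight $m$ supported on the diameter graph of a configuration $Z$ is optimal for the innate opinions $(I+L_w)Z$.
\end{theorem}

\begin{proof}
Translate so that $\mu=0$. Every equilibrium has positive diameter, since otherwise $S=Z(w)$ would have equal rows.

If $w$ is optimal, moving weight from a link to another pair cannot decrease $\mathcal I$. By the gradient formula, every link is a diameter. In the other direction, suppose that every link of $w$ is a diameter of $Z=Z(w)$, of length $\Delta$. For every network $w'$ of total weight $m$,
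\[
\mathcal I(w')\ \ge\ F(w',Z)\ \ge\ 2\ip SZ-\|Z\|^2-m\Delta^2\ =\ F(w,Z)\ =\ \mathcal I(w).
\]
This proves (a), and the converse statement follows from (a).

If $w'$ is also optimal, the first inequality is tight, so $Z(w')=Z$. Hence all optimal networks satisfy the conditions in (b). Any $w'$ satisfying these conditions has equilibrium $Z$. It also has total weight $m$, because $\Delta^2\sum_{i<j} w'_{ij}=\ip{Z}{S-Z}=m\Delta^2$. So it is optimal by (a).

For (c), let $K$ be a body of constant width $\Delta$ containing all the $z_i$. For a link $ij$ and a point $y\in K$,
\[
\ip{z_i-z_j}{y-z_i}=\ip{z_i-z_j}{y-z_j}-\Delta^2\le0.
\]
Since $s_i-z_i=\sum_jw_{ij}(z_i-z_j)$, we get $\ip{s_i-z_i}{y-z_i}\le0$ for all $y\in K$. This characterizes the nearest point.
\end{proof}

By the converse statement and \cite{kk}, an optimal network can need $1.2^{\sqrt k}$ camps when $k$ is large. The next theorem shows that such a network can always be exchanged for a much simpler one.

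\begin{theorem}
\label{thm:upper}
Every instance with $k$ topics has an optimal network with at most $k(n-1)$ links and at most $2k$ camps, and $k+1\le c(k)\le2k$. For $k\le3$, a network of total weight $m$ is optimal for some innate opinions in $\R^k$ (not all equal) if and only if it is $(k+1)$-colorable; in particular $c(k)=k+1$.
\end{theorem}

\begin{proof}
Take an optimal network $w$ with the fewest links. If its graph had a nonzero stress $\omega$ at $Z$, then for a suitable real $\tau$ the vector $w+\tau\omega$ would be nonnegative and have fewer links. It would be optimal by Theorem~\ref{thm:structure}(b). So the graph is stress-free.

Consider any $n'\ge1$ agents. The map $\omega\mapsto L_\omega Z$ is injective on weightings of the links among them. Its values are supported on $n'$ rows and have zero column sums, so there are at most $k(n'-1)$ such links. Every subgraph therefore has a vertex of degree at most $2k-1$, and greedy coloring uses at most $2k$ colors.

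Given a $(k+1)$-colorable network, place its color classes at the vertices of a regular simplex in $\R^k$. Every link is a diameter, so the network is optimal for some opinions. The complete graph on the vertices of the simplex is stress-free, so in that case the optimum is unique by Theorem~\ref{thm:structure}(b). Thus $c(k)\ge k+1$. Finally, for $k\le3$ every diameter graph is $(k+1)$-colorable \cite{borsuk,egg3}, and hence so is every optimal network.
\end{proof}

\subsection{Networks That Need More Camps}

Our main geometric result is proved in Section~\ref{sec:construction}.

\begin{theorem}
\label{thm:main}
For every sufficiently large $k$ there is a finite set of distinct points in $\R^k$ whose diameter graph is connected, is stress-free, and has chromatic number at least $1.0005\,k$.
\end{theorem}

It gives the lower bound for Problem~\ref{prob2} in a robust form.

\begin{theorem}
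\label{thm:network}
For every sufficiently large $k$ there is a connected graph $G$, on some number $n$ of vertices, with $\chi(G)\ge1.0005\,k$ and the following property. For every budget $m>0$ there is a nonempty open set of innate opinions $S\in(0,1)^{n\times k}$ for which the optimal network is unique and its links are exactly the edges of $G$.
\end{theorem}

\begin{proof}
Let $Z^0$ be the configuration of Theorem~\ref{thm:main} and $G$ its diameter graph. Give the edges of $G$ positive weights $w^0$ of total $m$, and put $S^0=(I+L_{w^0})Z^0$. After scaling and translating $Z^0$, we have $S^0\in(0,1)^{n\times k}$. By Theorem~\ref{thm:structure}, $w^0$ is optimal for $S^0$, and any other optimum differs from it by a stress of $G$. So $w^0$ is the only optimum.

Let $S^j\to S^0$, and let $w^j$ be optimal for $S^j$, with equilibrium $Z^j$. By continuity, every limit point of $(w^j)$ is optimal for $S^0$. By compactness, $w^j\to w^0$, and so $Z^j\to Z^0$. For large $j$, every edge of $G$ is a link of $w^j$, every diameter of $Z^j$ is an edge of $G$, and $G$ is stress-free at $Z^j$. By Theorem~\ref{thm:structure}, $w^j$ is then the unique optimum and its graph is $G$. The sequence was arbitrary, so the conclusion holds in a neighborhood of $S^0$.
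\end{proof}

\section{The Counterexample}
\label{sec:construction}

\subsection{From Orthogonality to Diameters}

An {\em orthogonal representation} of a graph assigns a nonzero vector $q_x$ to each vertex so that {\em adjacent} vertices receive orthogonal vectors. We call it {\em regular} if the only real edge weighting $\omega$ that satisfies
\begin{equation}
\label{eq:regular}
\sum_{y:\,xy\in E}\omega_{xy}\,q_y=0\qquad\text{for every vertex }x
\end{equation}
is $\omega=0$. Nonadjacent vertices may have inner products of either sign. The first lemma states what we need in order to make them all positive.

\begin{lemma}
\label{lem:signs}
Let $G$ be a graph with at least one edge and a regular orthogonal representation $q$ in $\R^{k_1}$. Suppose that vectors $U_x,W_x\in\R^{k_2}$ are given such that, for all distinct $x,y$, the two numbers
\[
\ip{U_x}{U_y}\qquad\text{and}\qquad\ip{U_x}{W_y}+\ip{W_x}{U_y}
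\]
are nonnegative. Suppose that both vanish when $xy$ is an edge, and that otherwise at least one of them, or $\ip{q_x}{q_y}$, is positive. Then $G$ is the diameter graph of a configuration in $\R^{k_1+k_2}$ at which it is stress-free.
\end{lemma}

\begin{proof}
Consider the map $\Phi(q)=(\ip{q_x}{q_y})_{xy\in E}$. The gradient of $\sum_{xy\in E}\omega_{xy}\ip{q_x}{q_y}$ with respect to $q_x$ is the left side of \eqref{eq:regular}. So regularity says that the differential of $\Phi$ at $q$ is onto. By the implicit function theorem, for small $\epsilon>0$ there are vectors $q'_x$, tending to $q_x$ as $\epsilon\to0$, such that
\[
\eta_{xy}:=\ip{q'_x}{q'_y}+\epsilon^2\ip{W_x}{W_y}
\]
vanishes on every edge. Fix $\epsilon$ so small that all $q'_x$ are nonzero, that \eqref{eq:regular} for $q'$ has only the zero solution, and that $\eta_{xy}>0$ whenever $\ip{q_x}{q_y}>0$.

Put $p_x=(\gamma U_x+\epsilon W_x,\ q'_x)$. Then
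\[
\ip{p_x}{p_y}=\gamma^2\ip{U_x}{U_y}+\gamma\epsilon\big(\ip{U_x}{W_y}+\ip{W_x}{U_y}\big)+\eta_{xy}.
\]
This is zero on edges and, for large $\gamma$, positive on all other pairs. The unit vectors $z_x=p_x/\|p_x\|$ therefore have diameter $\sqrt2$ and diameter graph $G$.

Let $\omega$ be a stress. Taking the inner product of $\sum_y\omega_{xy}(z_x-z_y)=0$ with $z_x$ gives $\sum_y\omega_{xy}=0$, and hence $\sum_y\omega_{xy}z_y=0$. The last $k_1$ coordinates of this equation show that the weights $\omega_{xy}/(\|p_x\|\|p_y\|)$ satisfy \eqref{eq:regular} for $q'$. So $\omega=0$.
\end{proof}

\subsection{Two Building Blocks}

\spara{The base graph.} Fix an orthonormal basis $e_i,f_i$ $(i\in\Z_5)$ of $\R^{10}$. A {\em $t$-fold coloring} gives each vertex a set of $t$ colors, with disjoint sets on adjacent vertices.

\begin{lemma}
\label{lem:base}
There is a graph $B$ with $806$ linearly ordered {\em inner} vertices and five pairwise adjacent {\em outer} vertices $o_i$ $(i\in\Z_5)$, together with a unit vector $u_\beta\in\R^{10}$ for each inner vertex $\beta$, such that:
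\begin{enumerate}
\item[(a)] For each inner vertex $\beta$, the vectors of its earlier inner neighbors are linearly independent and orthogonal to $u_\beta$.
\item[(b)] The vertex $o_i$ has six inner neighbors. Their vectors are $e_{i+3}$, $e_{i+4}$ and $f_j$ $(j\ne i)$.
\item[(c)] Every $t$-fold coloring of $B$ uses at least $\frac{1511}{151}\,t$ colors.
\end{enumerate}
\end{lemma}

\begin{proof}
We build $B$ in stages and mark some of its $10$-cliques. Call an independent set {\em full} if it meets every marked clique.

{\em One step.} Suppose that a vertex $\beta_0$ with vector $u$ has been built. Let $u'$ be a unit vector whose angle with $u$ lies in $(0^\circ,18^\circ]$. Consider the following vectors in $\R^3$, where $0<\tau\le1$.
\begin{center}
\begin{tabular}{|ccc|ccc|}\hline
Vertex & Vector & Earlier neighbors & Vertex & Vector & Earlier neighbors\\ \hline
$\beta_0$ & $(\tau,\tau,1)$ & & $\beta_5$ & $(0,\tau,1)$ & $\beta_1,\beta_3$\\
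$\beta_1$ & $(0,1,-\tau)$ & $\beta_0$ & $\beta_6$ & $(\tau,0,1)$ & $\beta_2,\beta_4$\\
$\beta_2$ & $(1,0,-\tau)$ & $\beta_0$ & $\beta_7$ & $(1,1,-\tau)$ & $\beta_5,\beta_6$\\
$\beta_3$ & $(1,0,0)$ & $\beta_1$ & $\beta_8$ & $(1,-1,0)$ & $\beta_0,\beta_7$\\
$\beta_4$ & $(0,1,0)$ & $\beta_2,\beta_3$ & $\beta_9$ & $(\tau,\tau,2)$ & $\beta_7,\beta_8$\\ \hline
\end{tabular}
\end{center}
The listed neighbors of each vertex have independent vectors that are orthogonal to its own. The angle between the vectors of $\beta_0$ and $\beta_9$ tends to $0$ as $\tau\to0$, and equals $\arccos(4/\sqrt{18})>18^\circ$ at $\tau=1$. So we can choose $\tau$, and an isometric copy of $\R^3$ in $\R^{10}$, such that these two vectors normalize to $u$ and $u'$.

First add a clique $C$ of seven vertices, all adjacent to $\beta_0$, whose vectors form an orthonormal basis of the orthogonal complement of this $\R^3$. Then add $\beta_1,\dots,\beta_9$ in order, with the normalized vectors of the table. Join each to its listed neighbors and to all of $C$. Property (a) is preserved. Mark the three cliques
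\[
C\cup\{\beta_1,\beta_3,\beta_5\},\qquad C\cup\{\beta_2,\beta_4,\beta_6\},\qquad C\cup\{\beta_7,\beta_8,\beta_9\}.
\]
A full independent set that contains $\beta_0$ avoids $C$, $\beta_1$, $\beta_2$ and $\beta_8$. It cannot contain both $\beta_3$ and $\beta_4$, so it contains $\beta_5$ or $\beta_6$. It therefore avoids $\beta_7$ and contains $\beta_9$.

{\em The graph.} Start with a clique of six {\em roots} $r_i$ $(i\in\Z_5)$ and $r_*$, with vectors $f_i$ and $(e_0+\dots+e_4)/\sqrt5$. Five consecutive steps along a great circle cover any angle in $(0^\circ,90^\circ]$. For each $i$, use five steps to pass from $r_i$ to a new vertex $a_i$ with vector $e_{i+3}$, and five more to pass from $r_*$ to a new vertex $a_i^*$ with vector $e_{i+4}$. The $50$ steps give $6+50\cdot16=806$ inner vertices and $150$ marked cliques. Finally add the outer clique, and join $o_i$ to $a_i$, to $a_i^*$, and to $r_j$ for $j\in\Z_5\setminus\{i\}$. This gives (b).

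A full independent set that contains a root contains no $o_i$. Indeed, either that root is adjacent to $o_i$, or it is $r_i$ and forces $a_i$, or it is $r_*$ and forces $a_i^*$.

Now take a $t$-fold coloring with $c$ colors. The roots use $6t$ colors and the outer vertices use $5t$, so at least $11t-c$ colors occur on both. The vertices carrying such a color form an independent set that is not full, so the color is missing from a marked clique. Each marked clique misses exactly $c-10t$ colors. Hence $11t-c\le150(c-10t)$, which is (c).
\end{proof}

\spara{Rainbow flats.} Let $X$ be the set of $2^{N-1}$ lines spanned by the vectors of $\{\pm1\}^N$, and let $H$ be the graph on $X$ that joins orthogonal lines. A {\em flat} is the set of all lines of $X$ that lie in some proper subspace of $\R^N$. Thus the span of a flat $A$ is proper and contains no line of $X\setminus A$. A set is {\em rainbow} if its elements have distinct colors. The point of the next lemma is that a rainbow flat can be far larger than $N^2$.

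\begin{lemma}
\label{lem:flat}
Let $b\ge1$ be an integer, let $p$ be a prime with $8b^2\le p\le16b^2$, and let $N=4p$. Every proper coloring of $H$ has a rainbow flat of size exactly $2^b$.
\end{lemma}

\begin{proof}
Give each sign vector the color of its line. We first bound the size of a color class, following \cite{fw,nilli}. Split the class into four parts according to the first coordinate and the parity of the number of minus signs. Within a part, the Hamming distance of two distinct vectors is even, is less than $4p$, and is not $2p$. So it is not divisible by $p$, and neither is their inner product. The function $\xi'\mapsto1-\ip{\xi}{\xi'}^{p-1}$ over $\mathbb F_p$ is therefore the indicator of $\xi$ on its part. These functions are linearly independent, and lie in the span of the multilinear monomials of degree less than $p$. By Hoeffding's inequality, every color class has density at most
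\[
4\cdot2^{-N}\sum_{i<N/4}\binom Ni\ \le\ \alpha:=4e^{-N/8}<1.
\]

We use the small-set expansion theorem for the cube \cite[Chapter 9]{od}. Let $0\le\rho\le1$, let $\xi$ be uniform in $\{\pm1\}^N$, and obtain $\xi'$ by flipping each coordinate independently with probability $(1-\rho)/2$. The theorem says that $\xi$ and $\xi'$ both lie in a given set of density $\alpha'$ with probability at most $(\alpha')^{2/(1+\rho)}$. Summing over the color classes, they have the same color with probability at most $\alpha^{(1-\rho)/(1+\rho)}$.

Choose $\xi$ uniformly. Independently, put each coordinate in group $0$ with probability $1/2$, and in each of the groups $1,\dots,b$ with probability $1/(2b)$. For $J\subseteq[b]$, obtain $\xi^J$ from $\xi$ by flipping the groups in $J$. For $J\ne J'$, the pair $(\xi^J,\xi^{J'})$ has the distribution above with $\rho=1-|J\triangle J'|/b\in[0,1-1/b]$. So the expected number of pairs with equal colors is at most
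\[
\binom{2^b}{2}\alpha^{1/(2b)}\ \le\ \frac{4^b}{2}\cdot2e^{-2b}\ <\ 1.
\]
Fix an outcome in which the $2^b$ vectors $\xi^J$ have distinct colors, and hence span distinct lines. Consider the subspace of vectors that are a multiple of $\xi$ on each group. Its dimension is at most $b+1<N$, and its sign vectors are exactly the vectors $\pm\xi^J$. So these lines form a rainbow flat.
\end{proof}

\subsection{The Graph}

Fix $b=60$ and $R=2^{b}$. Fix $N\le64b^2$ as in Lemma~\ref{lem:flat}, using Bertrand's postulate. Then
\begin{equation}
\label{eq:small}
806\,N^2\le R/1000.
\end{equation}
Let $\mathcal A$ be the family of flats of size $R$. The only parameter that grows is a positive integer $\lambda$. Put
\[
t=\lambda R,\qquad T=t+|X|,\qquad\Lambda=806\,\lambda.
\]
For $\ell\in[\Lambda]$, let $\beta(\ell)$ be the $\lceil\ell/\lambda\rceil$-th inner vertex of $B$. We define a graph $G$ in which every vertex has a {\em level}, an {\em address}, and a {\em type} in $B$.

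\begin{itemize}
\item For each $\ell\in[\Lambda]$ and each address $\pi\in\mathcal A^{\ell-1}$, take a copy of $H$ with vertices $(\pi,\xi)$, $\xi\in X$. These {\em inner} vertices have level $\ell$ and type $\beta(\ell)$.
\item For each address $\pi\in\mathcal A^{\Lambda}$, take a clique with the $5t$ vertices $(\pi,i,h)$, where $i\in\Z_5$ and $h\in[t]$. These {\em outer} vertices have level $\Lambda+1$, and $(\pi,i,h)$ has type $o_i$.
\item Let $x$ be any vertex, with level $\ell$ and address $(A_1,\dots,A_{\ell-1})$. For $j<\ell$, its {\em ancestors} at level $j$ are the $R$ vertices
\[
\Anc_j(x)=\{((A_1,\dots,A_{j-1}),\xi):\xi\in A_j\}.
\]
Say that $x$ {\em sees} level $j<\ell$ if $\beta(j)$ is equal or adjacent in $B$ to the type of $x$. Join $x$ to all of $\Anc_j(x)$ for every level $j$ that it sees.
\end{itemize}
There are no other edges.

\begin{proposition}
\label{prop:chi}
$\chi(G)\ge\frac{1511}{151}\,t$.
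\end{proposition}

\begin{proof}
Take a proper coloring of $G$. Using Lemma~\ref{lem:flat}, choose $A_1,\dots,A_\Lambda\in\mathcal A$ in turn so that $A_\ell$ is rainbow in the copy of $H$ with address $(A_1,\dots,A_{\ell-1})$. Keep these $\Lambda$ rainbow sets and the outer clique with address $(A_1,\dots,A_\Lambda)$. We have kept exactly $t$ vertices of each type. Two kept vertices of equal or adjacent types are either adjacent in $G$ or lie in the same rainbow set. In both cases their colors differ. Their colors thus form a $t$-fold coloring of $B$, and Lemma~\ref{lem:base}(c) applies.
\end{proof}

\subsection{The Embedding}

We now supply the two inputs of Lemma~\ref{lem:signs}.

\begin{proposition}
\label{prop:regular}
The graph $G$ has a regular orthogonal representation $q$ in dimension $10T+11$ such that $\ip{q_x}{q_y}>0$ for all nonadjacent outer vertices $x,y$.
\end{proposition}

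\begin{proof}
We work in $(\R^{10}\otimes\R^T)\oplus(\R^2\otimes\R^5)\oplus\R$. Let $\delta_1,\dots,\delta_T$ be the standard basis of $\R^T$.

{\em Inner vertices.} Assign labels $\kappa(x)\in[T]$ level by level. The vertices of one copy of $H$ all have the same ancestors, and fewer than $t$ of these ancestors share their type. Give the vertices of the copy distinct labels that avoid the labels of those ancestors. This is possible because $T=t+|X|$. If $j<j'$ and $y\in\Anc_{j'}(x)$, then $\Anc_j(y)=\Anc_j(x)$. Hence, for every vertex $x$, the ancestors of $x$ of any one type have distinct labels. For an inner vertex $x$ of type $\beta$, put
\[
q_x=(u_\beta\otimes\delta_{\kappa(x)},\ 0,\ 0).
\]
Two adjacent inner vertices have adjacent types, or have the same type and different labels. So their vectors are orthogonal.

Order the inner vertices by level, breaking ties arbitrarily. The earlier neighbors of $x$ have type $\beta$ or have as their type an earlier neighbor of $\beta$. By Lemma~\ref{lem:base}(a), the vectors $u$ of all these types are linearly independent. Earlier neighbors of the same type have distinct labels. Therefore
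\begin{equation}
\label{eq:indep}
\text{the earlier neighbors of each inner vertex have linearly independent vectors.}
\end{equation}
In the same way, Lemma~\ref{lem:base}(b) shows that the inner neighbors of each outer vertex have linearly independent vectors.

{\em Outer vertices.} For $h\in[t]$ let $v_h=\delta_h-\frac1t(\delta_1+\dots+\delta_t)$. Likewise, let $g_i$ $(i\in\Z_5)$ be the standard basis vectors of $\R^5$ minus their mean. In each of these two families, a linear combination vanishes exactly when its coefficients are all equal. Choose distinct angles $\theta_\pi\in(0,1)$ for $\pi\in\mathcal A^\Lambda$, and put
\[
q_{(\pi,i,h)}=\Big((\cos\theta_\pi\,e_i+\sin\theta_\pi\,f_i)\otimes v_h,\quad\tfrac1{\sqrt t}(\cos\theta_\pi,\sin\theta_\pi)\otimes g_i,\quad\tfrac1{\sqrt{5t}}\Big).
\]
By Lemma~\ref{lem:base}(b), this vector is orthogonal to the vectors of all inner neighbors of $(\pi,i,h)$. Write $\sigma=\cos(\theta_\pi-\theta_{\pi'})$. Since $\ip{v_h}{v_{h'}}=\mathbf 1[h=h']-\frac1t$ and $\ip{g_i}{g_{i'}}=\mathbf 1[i=i']-\frac15$, we get
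\[
\ip{q_{(\pi,i,h)}}{q_{(\pi',i',h')}}=\sigma\cdot\mathbf 1[(i,h)=(i',h')]+\frac{1-\sigma}{5t}.
\]
For distinct vertices with the same address, $\sigma=1$ and the inner product is zero. For different addresses, $0<\sigma<1$ and it is positive.

{\em Regularity.} Let $\omega$ satisfy \eqref{eq:regular}. Fix an outer vertex $x=(\pi,i,h)$. Write $\omega_{j,h'}$ for the weight of the edge from $x$ to $(\pi,j,h')$, with $\omega_{i,h}=0$. The last two components of the equation at $x$ say that the five sums $\sum_{h'}\omega_{j,h'}$ are equal and add up to zero. So each of them is zero.

Let $j\in\{i,i+1,i+2\}$. By Lemma~\ref{lem:base}(b), the vectors of the inner neighbors of $x$ are orthogonal to $e_j\otimes\R^T$. Projecting the equation at $x$ onto that space gives $\cos\theta_\pi\sum_{h'}\omega_{j,h'}v_{h'}=0$. So $\omega_{j,h'}$ does not depend on $h'$, and is therefore zero.

For any $i,j\in\Z_5$, one of $j-i$ and $i-j$ lies in $\{0,1,2\}$. Hence every edge between outer vertices has been treated at one of its ends, and has weight zero. The equation at an outer vertex now involves only its inner neighbors, whose vectors are independent. So these edges have weight zero too. If any nonzero weight remains, take the last inner vertex incident to one. Its equation contradicts \eqref{eq:indep}.
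\end{proof}

\begin{proposition}
\label{prop:signs}
There are vectors $U_x,W_x$ in dimension $\Lambda N^2$ that, together with $q$, satisfy the hypotheses of Lemma~\ref{lem:signs}.
\end{proposition}

\begin{proof}
Represent each line $\xi\in X$ by a unit vector, also written $\xi$. For each address $\pi$ of a copy of $H$, choose an orthogonal $N\times N$ matrix $O_\pi$ so that, whenever $\pi\ne\pi'$,
\begin{equation}
\label{eq:generic}
\ip{O_\pi\xi}{O_{\pi'}\xi'}\ne0\quad\text{and}\quad O_\pi\xi\notin O_{\pi'}\spn(A)\qquad\text{for all }\xi,\xi'\in X,\ A\in\mathcal A.
\end{equation}
Independent uniformly random orthogonal matrices satisfy these finitely many conditions almost surely, because flats span proper subspaces.

Our vectors consist of $\Lambda$ blocks, each an $N\times N$ matrix. For an inner vertex $x=(\pi,\xi)$ of level $\ell$, let $U_x$ equal $(O_\pi\xi)(O_\pi\xi)^T$ in block $\ell$ and zero elsewhere. For an outer vertex let $U_x=0$. For any vertex $y$ with level $\ell$ and address $(A_1,\dots,A_{\ell-1})$, let block $j$ of $W_y$ be
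\[
\begin{cases}
\text{the orthogonal projector onto }\big(O_{(A_1,\dots,A_{j-1})}\spn(A_j)\big)^\perp&\text{if $j<\ell$ and $y$ sees level $j$,}\\
\text{the identity}&\text{if $j<\ell$ and $y$ does not see level $j$,}\\
0&\text{if }j\ge\ell.
\end{cases}
\]
There are three kinds of pairs of distinct vertices $x,y$.

{\em Both are outer.} The two numbers in Lemma~\ref{lem:signs} are zero. If $x$ and $y$ are nonadjacent, then $\ip{q_x}{q_y}>0$ by Proposition~\ref{prop:regular}.

{\em Both are inner, on the same level.} Write $x=(\pi,\xi)$ and $y=(\pi',\xi')$. Then $\ip{U_x}{W_y}=\ip{W_x}{U_y}=0$ and $\ip{U_x}{U_y}=\ip{O_\pi\xi}{O_{\pi'}\xi'}^2$. By \eqref{eq:generic}, this square vanishes exactly when $\pi=\pi'$ and $\xi\perp\xi'$, that is, when $xy$ is an edge.

{\em The levels differ.} Let $x=(\pi,\xi)$ have the lower level $j$, and let $y$ have address $(A_1,A_2,\dots)$. Then $\ip{U_x}{U_y}=\ip{W_x}{U_y}=0$. If $y$ does not see level $j$, then $xy$ is not an edge and $\ip{U_x}{W_y}=1$. Otherwise $\ip{U_x}{W_y}$ is the squared distance from $O_\pi\xi$ to $O_{(A_1,\dots,A_{j-1})}\spn(A_j)$. By \eqref{eq:generic}, and because $A_j$ is a flat, it vanishes exactly when $\pi=(A_1,\dots,A_{j-1})$ and $\xi\in A_j$. This means $x\in\Anc_j(y)$, which is the condition for $xy$ to be an edge.
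\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:signs} and Propositions~\ref{prop:regular} and~\ref{prop:signs}, $G$ is a stress-free diameter graph in dimension $10T+11+\Lambda N^2$, and hence in every larger dimension. By \eqref{eq:small},
\[
10T+11+\Lambda N^2\ \le\ 10.001\,t+10|X|+11.
\]
Given a large $k$, take the largest $\lambda$ for which the right side is at most $k$. Since $R$ and $|X|$ are constants, $t=k/10.001-O(1)$. Proposition~\ref{prop:chi} gives
\[
\chi(G)\ \ge\ \frac{1511}{1510.151}\,k-O(1)\ \ge\ 1.0005\,k
\]
for all sufficiently large $k$.

If two vertices lie at the same point, they are nonadjacent and have the same neighbors, so deleting one does not change $\chi$. After all such deletions, keep a connected component of largest chromatic number. It is the diameter graph of its own points, and it is stress-free.
\end{proof}

\section{Conclusion}
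\label{sec:concl}

With several topics, the networks that minimize polarization plus disagreement are graphs of diameters, and counting their camps is a form of Borsuk's problem. The freedom to choose among optimal networks reduces the worst case from superpolynomial in $k$ to at most $2k$. For large $k$ it does not reduce it to $k+1$, because Borsuk's bound fails even for stress-free configurations.

Several questions remain. Does $c(k)/k$ converge, and if so, where in $[1.0005,2]$ is its limit? What is the least $k$ with $c(k)>k+1$? Our construction needs $k>2^{100\,000}$, while we do not know whether $c(4)=5$. Our lower bound also concerns exact optima only. How much must the index grow when the designer is limited to a fixed number of camps?

\end{document}
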